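# Computational Optimal Transport with a Nearly Linear Number of Coordinate Evaluations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many coordinate evaluations are needed to approximate the optimal transport (OT) between two distributions with $n$ atoms. A coordinate evaluation is one partial derivative of the entropic dual objective. The accelerated coordinate method of Guo, Ho and Jordan takes $\widetilde O(n^{3/2}/\varepsilon)$ coordinate steps and $\widetilde O(n^{5/2}/\varepsilon)$ arithmetic operations. We introduce the *lazy primal-dual coordinate* (LPDC) algorithm, which uses $n\cdot\mathrm{polylog}(n/\varepsilon)$ evaluations and $\widetilde O(n^2)$ operations. The number of evaluations is optimal up to logarithmic factors. It improves the best earlier bounds we know, $\widetilde O(n/\varepsilon)$ and $\widetilde O(n^{3/2})$. A quantum version of LPDC reads the cost matrix only $\widetilde O(n^{3/2})$ times at every accuracy, and runs in time $\widetilde O(n^{3/2}+n/\varepsilon)$. Finally, we extend the evaluation bound to Wasserstein barycenters.

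## 1 Introduction

Optimal transport compares two probability distributions through the cheapest way of moving one onto the other. It is a standard tool in statistics and machine learning, and its computational cost has been studied intensively. Throughout, $C$ is the $n\times n$ cost matrix, $\varepsilon$ is the additive accuracy, and $\delta:=\varepsilon/\|C\|_\infty$.

The Sinkhorn algorithm needs $\widetilde O(n^2/\delta^2)$ operations (Cuturi, 2013; Altschuler et al., 2017; Dvurechensky et al., 2018). This was reduced to $\widetilde O(n^2/\delta)$ (Blanchet et al., 2018; Quanrud, 2019; Jambulapati et al., 2019), and Lahn et al. (2019) obtained $O(n^2/\delta+n/\delta^2)$. Interior-point methods then reached $\widetilde O(n^2)$ (van den Brand et al., 2020). Minimum-cost flow is now solvable in almost-linear time (Chen et al., 2022) and, by a recent preprint, in nearly linear time (arXiv:2612.21496). The classical operation count is therefore settled up to logarithmic factors.

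The number of *coordinate steps* is not settled by these results. A coordinate step inspects one row or column of $C$ and returns one number. Guo et al. (2020) obtain their $\widetilde O(n^{5/2}/\delta)$ bound from $\widetilde O(n^{3/2}/\delta)$ such steps of accelerated primal-dual randomized coordinate descent (APDRCD). The methods of Jambulapati et al. and Lahn et al. make $\widetilde O(1/\delta)$ sweeps, which amounts to $\widetilde O(n/\delta)$ row and column operations. Scaling algorithms for the assignment problem make $\widetilde O(\sqrt n)$ sweeps (Gabow and Tarjan, 1989). The flow algorithms above first load all of $C$, which takes $n^2$ single-number evaluations.

The same gap appears in query complexity. Nisan (2021) studied *demand queries*, each of which searches one row, and the bounds there for bipartite matching are $\Omega(n)$ and $\widetilde O(n^{3/2})$. Blikstad et al. (2022) reached $\widetilde O(n)$ with stronger queries that search the whole matrix. They also obtained $\widetilde O(n^{3/2})$ quantum queries for unweighted matching. For constructing an OT plan, Augustino et al. (2026) showed that the quantum query complexity is $\widetilde\Theta(n^{3/2})$ when $\delta$ lies between $1/\mathrm{polylog}(n)$ and a small constant.

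**Our contributions.**

1. We give an algorithm for OT that uses $\widetilde O(n)$ coordinate evaluations and $\widetilde O(n^2)$ operations, with only polylogarithmic dependence on $1/\delta$. Both bounds improve those of APDRCD by a factor $\sqrt n/\delta$, up to logarithms. The operation count matches the known nearly optimal one. The evaluation count is, to our knowledge, the first below $n\min\{1/\delta,\sqrt n\}$, and it is nearly optimal.
2. We derive a quantum algorithm with $\widetilde O(n^{3/2})$ queries at every accuracy. This includes exact OT with polynomially bounded integer data. Its running time is $\widetilde O(n^{3/2})$ for all $\delta\ge n^{-1/2}$.
3. We show that $\widetilde O(mn)$ evaluations suffice for the fixed-support barycenter of $m$ distributions.

The closest earlier approach is the cutting-plane method of Blikstad et al. (2022). As in Vaidya (1989), we add and delete terms under the control of a potential. We also borrow matrix-exponential potentials and embeddings (Arora and Kale, 2007; Orecchia et al., 2012), and change detection over dyadic time windows from robust interior-point methods (see Lee and Vempala, 2021). The new ingredient is a potential that charges changes in all $n^2$ dual slacks to individual rows and columns. This tells the algorithm which few lines it must inspect again.

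**Organization.** Section 2 describes the problem and the access model. Section 3 presents LPDC, its analysis and its quantum version. Section 4 lists open questions. The remaining proofs are in Appendix A, and barycenters are treated in Appendix B.

**Notation.** We write $\mathbf 1$ for the all-ones vector and $\|\cdot\|$ for the Euclidean norm. A *line* is a row or a column. We assume $0<\delta\le1$ and set $L:=\log(2n/\delta)$. The notation $\widetilde O$ hides powers of $L$. For a symmetric matrix $K$ and an edge $e=uv$, we write $K(e):=K(u,v)$.

## 2 Problem Setup

### 2.1 OT and Coordinate Evaluations

Given probability vectors $r,l\in\mathbb R^n$ and $C\in\mathbb R_+^{n\times n}$, let
$$\mathrm{OPT}:=\min\{\langle C,X\rangle: X\mathbf 1=r,\ X^\top\mathbf 1=l,\ X\ge0\}.$$
We seek a feasible plan of cost at most $\mathrm{OPT}+\varepsilon$. As in APDRCD, $\|C\|_\infty$ is known, and we scale it to $1$. The entropic dual objective is
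$$\varphi(\alpha,\beta):=\eta\sum_{i,j}e^{(\alpha_i+\beta_j-C_{ij})/\eta-1}-\langle\alpha,r\rangle-\langle\beta,l\rangle .$$
A *coordinate evaluation* returns one partial derivative of $\varphi$ at a point of our choice. It costs $O(n)$ operations. Our classical algorithm has no other access to $C$.

**Lemma 2.1.** *Given a row $i$ and offsets $p\in\mathbb R^n$, one can use $O(\log n)$ coordinate evaluations to find an index $j$, together with $C_{ij}$, such that*
$$C_{ij}+p_j\le\min_k(C_{ik}+p_k)+\eta\log(2n).$$
*The same holds for columns.*

*Proof.* At $(\alpha,\beta)=(0,-p)$, the quantity $\partial_{\alpha_i}\varphi+r_i$ is the sum of the terms $e^{-(C_{ik}+p_k)/\eta-1}$. Adding $\eta\log2$ to some of the $\beta_k$ doubles the corresponding terms. Hence two evaluations give any subset sum. Bisect the index set repeatedly, keeping the heavier half. The last term is at least a $1/(2n)$ fraction of the total, and its value determines $C_{ij}$. ∎

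We call this operation a *line query*. Large offsets restrict it to any chosen subset of the line.

### 2.2 The Dual Problem and Its Sparse Relaxations

Let $\mu=2^{-J}$ be the largest power of two that is at most $\delta/32$. Put $c:=2^{-10}$ and $\eta:=c\mu/(8\log(2n))$. We normalize the instance in three ways.

- Costs are rounded down to multiples of $c\mu/8$ when read. A line query then has additive error at most $c\mu/4$.
- The marginals are rounded to probability vectors whose entries are multiples of $\mu/n$. Each changes by at most $\mu$ in $\ell_1$.
- Each atom is split into copies of mass $1/n$ and at most one lighter copy. A line query on the copies reduces to one on the original atoms, by keeping the smallest offset of each atom.

A plan for one pair of marginals can be converted into a plan for the other at extra cost at most $2\mu$. Scale down overfull rows, then overfull columns, and fill the deficits by the north-west corner rule. This is a sparse form of the rounding of Altschuler et al. (2017). Applying it in both directions shows that normalization loses at most $5\mu$ in total. From now on, $C$ and $\mathrm{OPT}$ refer to the normalized instance.

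Let $V$ be the set of rows and columns, so $N:=|V|\le4n$. An *edge* $e=uv$ joins a row $u$ to a column $v$. Let $d_u$ be the mass of row $u$, and let $d_v$ be minus the mass of column $v$. Define the slack
$$s_e(y):=C_e-y_u+y_v .$$
For any costs in $[0,1]$, duality gives
$$\mathrm{OPT}=\max\{\langle d,y\rangle: y\in[-1,1]^V,\ s_e(y)\ge0\text{ for all }e\}.\tag{1}$$
The box is harmless. Shift an optimal $y$ so that its smallest column potential is $0$, make the row potentials maximal, and then make the column potentials minimal.

For an edge set $S$, let $U(S)$ be the OT value when all costs outside $S$ are replaced by $1$. This is a minimum-cost flow problem with $|S|+N$ arcs, in which the replaced edges pass through one extra node. Its solution gives a plan with $O(|S|+N)$ nonzero entries and cost at most $U(S)$. By (1),
$$\text{some }y\in[-1,1]^V\text{ has }\langle d,y\rangle=U(S)\text{ and }s_e(y)\ge0\text{ for all }e\in S.\tag{2}$$
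It therefore suffices to find a small set $S$ with $U(S)\le\mathrm{OPT}+O(\mu)$.

## 3 Lazy Primal-Dual Coordinate Algorithms

Section 3.1 describes a routine that tests a target value $\Gamma$, and a bisection scheme around it. Section 3.2 analyzes both, and Section 3.3 gives the quantum version.

### 3.1 The Lazy Primal-Dual Coordinate (LPDC) Algorithm

Let $w:=10^{-8}$ and $\theta_j:=2^{-j}$ for $0\le j\le J$. We have not optimized constants. The algorithm keeps a set $S$ of known edges. For each level $1\le j\le J$ it also keeps:

- a multiset $A_j$ of edges from $S$;
- a symmetric $N\times N$ matrix $H_j$, whose off-diagonal entry at $e$ is $w$ times the multiplicity of $e$ in $A_j$.

The diagonal of $H_j$ starts at zero and changes only by *trimming*, defined below. Put
$$K_j:=e^{H_j},\qquad R_j:=e^{H_j/2},\qquad K_0:=\mathbf 1\mathbf 1^\top .$$
These matrices are accessed only through estimates. A large value of $K_j(u,v)$ will certify that $y_u-y_v$ cannot change by $\theta_j$ unless $u$ or $v$ notices.

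**The dual point.** Let $\sigma(x):=24x-12x^2$ for $x\le1$, and $\sigma(x):=12$ for $x\ge1$. This function is concave, nondecreasing and differentiable. The current dual point is the unique minimizer of
$$F(y):=\|y\|^2-w\sum_{j=1}^J\sum_{e\in A_j}\sigma\big(s_e(y)/\theta_j\big)$$
over
$$\mathcal P:=\{y\in[-1,1]^V:\ \langle d,y\rangle\ge\Gamma,\ s_e(y)\ge0\text{ for }e\in S\}.$$
A superscript $t$ denotes an object at the start of round $t$.

**Levels and margins.** Estimate the entries of each $K_j$ within $1/8$. The *level* $j(e)$ of an edge is the largest $j$ for which the estimate of $K_j(e)$ is at least $3/8$. Thus
$$K_{j(e)}(e)\ge\tfrac14,\qquad K_{j(e)+1}(e)\le\tfrac12\quad\text{if }j(e)<J.\tag{3}$$
The *margin* of $e$ is $m(e):=c\theta_{j(e)}$ if $j(e)<J$, and $m(e):=-2\mu$ if $j(e)=J$.

**Displacements.** Let $\kappa(x):=(2-2e^{-x^2/2})^{1/2}$. For $\Delta\in\mathbb R^V$, define
$$q_{v,0}(\Delta):=|\Delta_v|,\qquad q_{v,j}(\Delta)^2:=\sum_{u\in V}R_j(v,u)^2\,\kappa\Big(\frac{\Delta_u-\Delta_v}{\theta_j}\Big)^2\quad(j\ge1).$$
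A *window* is an interval of rounds $[a,b]$ whose length $b-a$ is a power of two dividing $a$. The displacement of $v$ over it is
$$Z_v[a,b]:=\max_{0\le j\le J}\Big\{q^a_{v,j}(y^b-y^a)^2+\|R^a_j(v,\cdot)-R^b_j(v,\cdot)\|^2\Big\},$$
where the second term is omitted for $j=0$. Set
$$B:=4(N+JN\log N)/w,\qquad h:=2\lceil\log_2B\rceil+2,\qquad \zeta:=c/(84h).$$
Then $B=O(nL^2)$ and $h=O(L)$.

**Trimming.** Call $v$ *heavy* if an estimate of $K_j(v,v)$ with relative error $1/10$ is at least $4.5$. Heavy vertices have $K_j(v,v)\ge4$, and the others have $K_j(v,v)\le5$. To trim $H_j$, let $W$ be the set of heavy vertices. In pass $i=0,1,\dots$, subtract $2^i$ from $H_j(v,v)$ for all $v\in W$. Then remove from $W$ the vertices that are no longer heavy. Stop when $W$ is empty.

> **Algorithm 1: LPDC($\Gamma$)**
>
> Start with $S=A_j=\emptyset$, $H_j=0$, and every vertex *active*. For $t=0,1,\dots$:
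>
> 1. If $U(S)\le\Gamma+\mu$, return $S$.
> 2. Let $y^t$ minimize $F$ over $\mathcal P$. Compute $\tilde y$ with $\|\tilde y-y^t\|_\infty\le c\mu/8$.
> 3. For each window $[a,t]$, estimate all $Z_v[a,t]$ within $\zeta^2/4$. Activate $v$ if its estimate is at least $3\zeta^2/4$.
> 4. Start an empty matching $M_t$. Take the active vertices in turn, skipping those already covered by $M_t$. At each one, make a line query for the minimum of $s_e(\tilde y)-m(e)$ over its edges to uncovered vertices. If the returned value is negative, add that edge to $M_t$.
> 5. If $|M_t|\le\mu n$, return LOW.
> 6. Let $D_t$ consist of all copies $e\in A_j$, at all levels, with $s_e(\tilde y)\ge\frac58\theta_j$.
> 7. Add $M_t$ to $S$, and add each $e\in M_t$ with $j(e)<J$ to $A_{j(e)+1}$. Next, delete $D_t$ from the multisets, but not from $S$. Finally, trim every $H_j$.
> 8. Let the active vertices be exactly the endpoints of $M_t$.

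By (2), $\mathcal P$ is nonempty whenever Step 2 is reached.

> **Algorithm 2: Approximating OT by LPDC**
>
> 1. Normalize the instance. Set $\Gamma_-=0$, $\Gamma_+=1$ and $S_+=\emptyset$.
> 2. While $\Gamma_+-\Gamma_->\mu$, run LPDC at the midpoint $\Gamma$. If it returns LOW, set $\Gamma_-=\Gamma$. If it returns $S$, set $\Gamma_+=\Gamma$ and $S_+=S$.
> 3. Compute a plan attaining $U(S_+)$, merge the copies, and restore the original marginals. Output the resulting plan $\hat X$.

### 3.2 Complexity Analysis of LPDC

Up to and including Theorem 3.5, we assume that all estimates have the stated accuracy. The analysis uses the potential
$$G^t:=F^t(y^t)+\sum_{j=1}^J\Psi(H_j^t),\qquad \Psi(H):=\mathbf 1^\top H\mathbf 1-\operatorname{tr}e^H .$$
We repeatedly use the following fact. On matrices with nonnegative off-diagonal entries, the exponential is entrywise nonnegative and entrywise monotone. To see this, add a large multiple of $I$ and expand the power series.

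**Lemma 3.1.** *At the start of each round, $K_j(v,v)\le5$ for all $v$ and $j$. In Step 7:*

1. *the insertions raise $\operatorname{tr}K_j$ by at most $3w/2$ each, and raise $\Psi(H_j)$ by at least $w/2$ each;*
2. *the deletions lower $\Psi(H_j)$ by at most $2w$ each;*
3. *trimming takes $O(\log N)$ passes and does not lower $\Psi(H_j)$.*

*Proof.* The diagonal bound holds initially. Trimming restores it, because $K_j(v,v)$ can only decrease after $v$ leaves $W$.

The edges inserted at one level form a matching. Let $Q$ be its adjacency matrix. The Golden–Thompson inequality $\operatorname{tr}e^{H+wQ}\le\operatorname{tr}(e^He^{wQ})$ bounds the increase of the trace by
$$\sum_{uv}\Big[2K_j(u,v)\sinh w+\big(K_j(u,u)+K_j(v,v)\big)(\cosh w-1)\Big].$$
By (3), each summand is at most $\sinh w+10(\cosh w-1)\le3w/2$. Each insertion raises $\mathbf 1^\top H_j\mathbf 1$ by $2w$, which proves the first claim. Each deletion lowers $\mathbf 1^\top H_j\mathbf 1$ by $2w$ and does not raise the trace, which proves the second.

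By convexity of $\operatorname{tr}e^H$, pass $i$ of trimming lowers the trace by at least $2^i\sum_{v\in W}K_j(v,v)$, with $K_j$ evaluated after the subtraction. Credit each summand to its vertex. Suppose the last pass involving $v$ is pass $i$, so that $H_j(v,v)$ decreases by $2^{i+1}-1$ in total.

- If $i\ge1$, the credit of $v$ is at least $4(2^i-1)\ge2^{i+1}-1$.
- If $i=0$, entrywise comparison with $H_j-I$ shows that its credit is at least $4/e\ge1$.

Hence $\Psi$ does not decrease. The trace before trimming is at most $6N$, so $4(2^i-1)\le6N$. ∎

The next lemma converts changes on edges into changes at vertices. For $e=uv$, put
$$\rho_{e,j}(\Delta):=\min\{1,|\Delta_u-\Delta_v|/\theta_j\},\qquad \mathcal E(\Delta):=\|\Delta\|^2+w\sum_{j=1}^J\sum_{e\in A_j}\rho_{e,j}(\Delta)^2 .$$

**Lemma 3.2.** *At the start of any round, for every $\Delta\in\mathbb R^V$:*

1. $\sum_{v}\sum_{j=0}^Jq_{v,j}(\Delta)^2\le5\,\mathcal E(\Delta)$;
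2. *if $e=uv$ has $K_j(e)\ge1/8$, then $\rho_{e,j}(\Delta)\le21\big(q_{u,j}(\Delta)+q_{v,j}(\Delta)\big)$.*

The proof is in Appendix A.1. The energy $\mathcal E$ involves only known edges, whereas part 2 also applies to edges that have never been read. We use the lemma twice: to show that every update raises the potential, and to show that few vertices are reactivated. Let $T$ be the last round that reaches Step 2.

**Lemma 3.3.** *For $t<T$, we have $G^{t+1}-G^t\ge\frac w4(|M_t|+|D_t|)$. Consequently,*
$$\sum_{t<T}(|M_t|+|D_t|)\le B .$$

**Lemma 3.4.** *Step 3 makes $O(nL^5)$ activations in total. In every round $t\le T$, each edge with no endpoint covered by $M_t$ satisfies $s_e(y^t)\ge-3\mu$.*

These lemmas are proved in Appendices A.2 and A.3. They give the following guarantee for one run.

**Theorem 3.5.** *LPDC($\Gamma$) makes $O(nL^5)$ line queries and has $O(L^2\min\{n,1/\delta\})$ rounds. If it returns $S$, then $|S|=O(nL^2)$ and $U(S)\le\Gamma+\mu$. If it returns LOW, then $\Gamma\le\mathrm{OPT}+7\mu$.*

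*Proof.* Each query is made at an active vertex. There are $N$ initial activations, at most $2B+2N$ from Step 8, and $O(nL^5)$ from Step 3. Each round $t<T$ has $|M_t|\ge\max\{1,\mu n\}$, so Lemma 3.3 bounds the number of rounds. It also gives $|S|\le B+N$.

Suppose round $t$ returns LOW, and let $X^*$ be an optimal plan. The edges touching an endpoint of $M_t$ carry mass at most $2|M_t|/n\le2\mu$ in $X^*$, and their slacks are at least $-2$. By Lemma 3.4,
$$\Gamma\le\langle d,y^t\rangle=\sum_eX_e^*\big(C_e-s_e(y^t)\big)\le\mathrm{OPT}+3\mu+4\mu.\qquad∎$$

We can now state the main result, for the original instance.

**Theorem 3.6.** *Algorithm 2 returns a plan $\hat X\ge0$ with $\hat X\mathbf 1=r$, $\hat X^\top\mathbf 1=l$ and $\widetilde O(n)$ nonzero entries. The bound $\langle C,\hat X\rangle\le\mathrm{OPT}+\varepsilon$ holds with probability at least $1-\delta/(2n)$, and also in expectation. The algorithm uses*
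$$O\!\left(n\log^7\frac{2n\|C\|_\infty}{\varepsilon}\right)\ \text{coordinate evaluations}$$
*and $\widetilde O(n^2)$ arithmetic operations. The work outside the line queries is $\widetilde O(n\min\{n,1/\delta\})$.*

The proof is in Appendix A.4. The operation counts use the flow algorithm of arXiv:2612.21496. With that of Chen et al. (2022) instead, the work outside the line queries gains a factor $n^{o(1)}$. The evaluation count depends on neither. It also holds for a deterministic polynomial-time algorithm, obtained by computing the matrices $R_j$ directly and using any deterministic polynomial-time flow solver.

Suppose the costs are integers and the marginals are multiples of $1/Q$. For $\varepsilon<1/Q$, integrality shows that the support of $\hat X$ carries an exactly optimal plan. One more sparse flow computation finds it.

**Proposition 3.7.** *For $n>8$ and $\delta\le1/4$, every algorithm with expected error at most $\varepsilon$ needs more than $n/2$ coordinate evaluations in the worst case.*

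*Proof.* Take uniform marginals and $C=\mathbf 1\mathbf 1^\top-\Pi$, where $\Pi$ is a uniformly random permutation matrix. Then $\mathrm{OPT}=0$. With each evaluation, reveal the zero of its line, which determines the answer. Reveal further zeros until exactly $\lfloor n/2\rfloor$ are known. The remaining permutation is uniform. Any plan therefore places expected mass at most $1/2+2/n$ on zeros, so its expected cost exceeds $1/4$. ∎

### 3.3 Quantum LPDC

We now assume quantum query access to the entries of $C$, and memory that can be written classically and read in superposition.

**Theorem 3.8.** *A quantum algorithm outputs a sparse plan with the guarantees of Theorem 3.6 using $\widetilde O(n^{3/2})$ queries to $C$ and time*
$$\widetilde O\big(n^{3/2}+n\min\{n,1/\delta\}\big).$$

*Proof.* In Appendix A.4, every vertex stores a sketch of length $\widetilde O(1)$ at each level. Hence $s_e(\tilde y)-m(e)$ is computable in $\widetilde O(1)$ time with one query to $C$. Quantum minimum finding locates the smallest of $N$ such values with $O(\sqrt N)$ evaluations and constant success probability (Dürr and Høyer, 1996). Repeat it $O(L)$ times in place of each of the $\widetilde O(n)$ line queries. All other steps are unchanged. ∎

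The query bound is optimal up to logarithmic factors by the lower bound of Augustino et al. (2026). So is the time bound when $\delta\ge n^{-1/2}$.

## 4 Discussion

We have shown that OT can be solved to high accuracy while inspecting each line only polylogarithmically many times on average, and receiving one number per inspection. The result is theoretical, and the constants are too large for practical use.

Two questions remain open. First, LPDC queries both rows and columns, as APDRCD does. It does not settle the demand query model of Nisan (2021), in which only rows may be queried. Second, the quantum running time exceeds the query bound when $\delta\ll n^{-1/2}$, because every round solves its sparse subproblems from scratch. Maintaining these solutions dynamically might close the gap.

# Appendix

## A Remaining Proofs

### A.1 Proof of Lemma 3.2

For a standard Gaussian $\omega$, we have
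$$\kappa(x)^2=\mathbb E\,|e^{\mathrm i\omega x}-1|^2 .$$
This is the Fourier representation of the Gaussian kernel used by Rahimi and Recht (2007). It shows that $\kappa$ is even and subadditive. The formula for $\kappa$ also gives
$$0.78\min\{1,x^2\}\le\kappa(x)^2\le2\min\{1,x^2\}.\tag{4}$$

*Part 1.* Fix $j\ge1$ and drop it from the notation. Let $\phi\in\mathbb R^V$. Write $\Phi_{ab}$ for the entries of $\operatorname{diag}(\phi)$ in an orthonormal eigenbasis of $H$, with eigenvalues $\lambda_a$. Take the Frobenius inner product of the commutators of $\operatorname{diag}(\phi)$ with $f(H)$ and with $g(H)$. Computing it in the standard basis and in the eigenbasis gives
$$\sum_{u,v}f(H)_{uv}\,g(H)_{uv}\,(\phi_u-\phi_v)^2=\sum_{a,b}\Phi_{ab}^2\big(f(\lambda_a)-f(\lambda_b)\big)\big(g(\lambda_a)-g(\lambda_b)\big).$$
Cauchy–Schwarz applied to $\int_y^x\frac12e^{t/2}\,dt$ gives
$$(e^{x/2}-e^{y/2})^2\le\tfrac14(x-y)(e^x-e^y).$$
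Using the identity once with $f=g=e^{x/2}$ and once with $f=x$, $g=e^x$, we obtain
$$\sum_{u,v}R(u,v)^2(\phi_u-\phi_v)^2\le\frac14\sum_{u,v}H(u,v)K(u,v)(\phi_u-\phi_v)^2=\frac w2\sum_{uv\in A}K(u,v)(\phi_u-\phi_v)^2 .$$
Since $K$ is positive semidefinite, Lemma 3.1 gives $K(u,v)\le5$. Apply the last display to $\phi_v=\cos(\omega\Delta_v/\theta)$ and to $\phi_v=\sin(\omega\Delta_v/\theta)$, add, and average over $\omega$. By (4),
$$\sum_vq_{v,j}^2\le5w\sum_{e\in A_j}\rho_{e,j}^2 .$$
Summing over $j\ge1$ and adding $\sum_vq_{v,0}^2=\|\Delta\|^2$ proves part 1.

*Part 2.* The case $j=0$ is the triangle inequality. For $j\ge1$, write $\kappa_{uv}:=\kappa((\Delta_u-\Delta_v)/\theta_j)$. The entries of $R$ are nonnegative, and its rows have squared norm at most $5$. Therefore
$$K(u,v)\,\kappa_{uv}\le\sum_zR(u,z)R(v,z)(\kappa_{uz}+\kappa_{zv})\le\sqrt5\,(q_{u,j}+q_{v,j}).$$
Now use $K(u,v)\ge1/8$, inequality (4), and $8\sqrt{5/0.78}<21$. ∎

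### A.2 Proof of Lemma 3.3

Fix $t<T$ and any $y'\in\mathcal P^t$, and put $\Delta:=y'-y^t$. For a copy $e\in A_j^t$, write $x_e:=s_e(y^t)/\theta_j$ and $x'_e:=s_e(y')/\theta_j$. Both are nonnegative, because $e\in S^t$. Define
$$b_e:=\sigma(x_e)+\sigma'(x_e)(x_e'-x_e)-\sigma(x'_e)\ge0 .$$
First-order optimality of $y^t$ gives
$$F^t(y')-F^t(y^t)\ge\|\Delta\|^2+w\sum_{j}\sum_{e\in A_j^t}b_e .$$
By the accuracy of $\tilde y$, copies in $D_t$ have $x_e\ge1/2$, and all other copies have $x_e\le3/4$. Since $\sigma''=-24$ below $1$, the other copies satisfy
$$b_e\ge12\min\{|x'_e-x_e|,\tfrac14\}^2\ge\tfrac34\rho_{e,j}^2 .$$
Hence
$$F^t(y')-F^t(y^t)\ge\tfrac34\big(\mathcal E^t(\Delta)-w|D_t|\big)+w\sum_{e\in D_t}b_e .\tag{5}$$

Now take $y'=y^{t+1}$, which lies in $\mathcal P^{t+1}\subseteq\mathcal P^t$. Let $M'\subseteq M_t$ consist of the edges with $j(e)<J$. For $e\in M_t$, write $\rho_e:=\rho_{e,j(e)}(\Delta)$. Then
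$$F^{t+1}(y')=F^t(y')+w\sum_{e\in D_t}\sigma(x'_e)-w\sum_{e\in M'}\sigma\big(s_e(y')/\theta_{j(e)+1}\big).\tag{6}$$

*Deleted copies.* For $e\in D_t$, the bounds $x'_e\ge0$ and $x_e\ge1/2$ give
$$b_e+\sigma(x'_e)\ge\sigma(x_e)-x_e\sigma'(x_e)=12\min\{x_e,1\}^2\ge3 .$$

*Inserted copies.* For $e\in M'$, Step 4 gives $s_e(y^t)\le c\theta_{j(e)}+c\mu/4\le4c\theta_{j(e)+1}$. Since $\sigma(x)\le\min\{24x,12\}$,
$$\sigma\big(s_e(y')/\theta_{j(e)+1}\big)\le96c+48\rho_e\le\tfrac18+48\rho_e .$$

*Other new edges.* For $e\in M_t\setminus M'$, we have $s_e(y^t)\le-\mu$ and $s_e(y')\ge0$. Thus $\rho_e=1$.

Lemma 3.1 shows that $\sum_j\Psi(H_j)$ increases by at least $w|M'|/2-2w|D_t|$. Combining this with (5), (6) and the bounds above gives
$$G^{t+1}-G^t\ge\tfrac34\mathcal E^t(\Delta)+\tfrac w4|D_t|+w\sum_{e\in M'}\big(\tfrac38-48\rho_e\big).$$
Because $M_t$ is a matching, (3) and Lemma 3.2 imply
$$\sum_{e\in M_t}\rho_e^2\le2\cdot21^2\cdot5\,\mathcal E^t(\Delta),\qquad\text{so}\qquad\tfrac34\mathcal E^t(\Delta)\ge\sum_{e\in M_t}\frac{\rho_e^2}{5880}.$$
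Each edge of $M_t\setminus M'$ therefore contributes $1/5880\ge w/4$. Each edge of $M'$ contributes at least
$$\frac{3w}8-48w\rho_e+\frac{\rho_e^2}{5880}\ge\frac{3w}8-576\cdot5880\,w^2\ge\frac w4 .$$
This proves the first claim.

If $\lambda$ is the largest eigenvalue of $H$, then $\Psi(H)\le N\lambda-e^\lambda\le N\log N-N$. Also $F^t\le N$ on $\mathcal P^t$, while $F^0\ge0$ and $\Psi(0)=-N$. Hence $G^T-G^0\le N+JN\log N$, which proves the second claim. ∎

### A.3 Proof of Lemma 3.4

*Counting activations.* Fix a window length. We bound $\sum_vZ_v[a,b]$, summed over the consecutive windows of this length in $[0,T]$.

First consider the changes in $R_j$. Each of the three operations in Step 7 moves all entries of $R_j$ in one direction. Moreover, $\sum_{u,v}R_j(u,v)^2=\operatorname{tr}K_j$, and $(x-x')^2\le|x^2-x'^2|$ for $x,x'\ge0$. So $\|R_j^a-R_j^b\|_F^2$ is at most the total variation of $\operatorname{tr}K_j$ over the operations in the window. The trace starts at $N$, stays positive, and rises only at insertions. By Lemmas 3.1 and 3.3, the sum over all windows and levels is at most $JN+3wB$.

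Next consider the changes in $y$. The point $y^b$ satisfies all constraints of $S^b\supseteq S^a$. Hence every value of $\sigma$ occurring in $F^a(y^b)$ or $F^b(y^b)$ lies in $[0,12]$, and
$$F^a(y^b)\le F^b(y^b)+12w\sum_{a\le t<b}|M_t| .$$
Apply (5) at time $a$ with $y'=y^b$:
$$\tfrac34\mathcal E^a(y^b-y^a)\le F^b(y^b)-F^a(y^a)+w|D_a|+12w\sum_{a\le t<b}|M_t| .$$
The values of $F$ telescope over consecutive windows, so the right-hand sides sum to at most $N+12wB$.

By Lemma 3.2, the total displacement for this window length is therefore $O(B)$. Each activation requires $Z_v\ge\zeta^2/2$, and there are $O(L)$ window lengths. The number of activations is $O(LB/\zeta^2)=O(nL^5)$.

*Slacks of uncovered edges.* Let $e=uv$ have no endpoint covered by $M_t$. Let $\tau\le t$ be the last round in which an endpoint of $e$ is active at Step 4. Such a round exists, because all vertices are active in round $0$.

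Neither endpoint is covered by $M_\tau$. For $\tau=t$ this is the assumption. For $\tau<t$, a covered endpoint would be active in round $\tau+1$. Hence in round $\tau$ a query was made at an endpoint of $e$, the edge $e$ was eligible, and the query returned no negative value. Accounting for the errors of the query and of $\tilde y$,
$$s_e(y^\tau)\ge m(e)-c\mu/2 .\tag{7}$$
Here $m(e)$ and $j:=j(e)$ are taken in round $\tau$.

Since $T\le B$, the interval $[\tau,t]$ is a union of at most $h$ consecutive windows. On each of them $Z_u,Z_v\le\zeta^2$, because neither vertex was activated at its end.

For $j\ge1$, the entry $K_j(e)$ is the inner product of two rows of $R_j$ of norm at most $\sqrt5$. It therefore changes by at most $2\sqrt5\,\zeta$ per window. By (3), it is at least $1/4-2\sqrt5\,\zeta h\ge1/8$ at the start of each window. This also holds trivially for $j=0$.

Lemma 3.2 now gives $\rho_{e,j}\le42\zeta<1$ on each window, so
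$$|s_e(y^t)-s_e(y^\tau)|\le42\zeta h\,\theta_j=c\theta_j/2 .$$
Together with (7), this yields $s_e(y^t)\ge0$ if $j<J$, and $s_e(y^t)\ge-2\mu-c\mu\ge-3\mu$ if $j=J$. ∎

### A.4 Proof of Theorem 3.6

*Accuracy and evaluations.* By Theorem 3.5, the bisection maintains $\Gamma_-\le\mathrm{OPT}+7\mu$ and $U(S_+)\le\Gamma_++\mu$. After $J$ runs it ends with $U(S_+)\le\mathrm{OPT}+9\mu$. Including normalization, the error is at most $14\mu\le\delta/2$. There are $O(nL^6)$ line queries, and so $O(nL^7)$ evaluations by Lemma 2.1.

It remains to implement a round, apart from its line queries, in $\widetilde O(n)$ operations. We use three known results.

- **Flows.** Minimum-cost flow with $k$ arcs and polynomially bounded integer data is solvable in $k\,\mathrm{polylog}(k)$ expected time (arXiv:2612.21496). Larger integers cost only a factor polynomial in their bit length, by scaling (Chen et al., 2022, Appendix C). Optimal node potentials follow from one shortest-path computation with negative weights, also in nearly linear time (Bernstein et al., 2022).
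- **Linear systems.** A symmetric positive definite system with nonpositive off-diagonal entries is solvable in nearly linear time, with polylogarithmic dependence on the condition number and the accuracy (Ahmadinejad et al., 2019).
- **Exponentials.** On $[0,\infty)$, the function $e^{-x}$ is within $O(k2^{-k})$ of an efficiently computable polynomial of degree $k$ in $(1+x/k)^{-1}$, with coefficients of size $k^{O(k)}$ (Orecchia et al., 2012; Sachdeva and Vishnoi, 2014).

*Products with $R_j$.* Each $H_j$ has $\widetilde O(n)$ nonzero entries. They are polynomially bounded, since one trimming subtracts $O(N)$ from a diagonal entry. We always have $\operatorname{tr}K_j\le6N$, so the matrix
$$Y:=\tfrac12\big(\log(6N)\,I-H_j\big)$$
is positive semidefinite and has nonpositive off-diagonal entries. Since $R_j=\sqrt{6N}\,e^{-Y}$, the last two results let us multiply a vector by $R_j$ in $\widetilde O(n)$ operations. The error can be made $(\delta/n)^{k}$ for any fixed $k$.

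*Estimates.* Draw fresh Gaussian vectors for every use. Multiplying $R_j$ by $\widetilde O(1)$ of them gives Johnson–Lindenstrauss sketches of its rows. With high probability, the sketches give:

- the diagonal entries needed for trimming;
- every $K_j(e)$ within $1/8$, at a cost of $\widetilde O(1)$ per requested entry;
- every $\|R_j^a(v,\cdot)-R_j^b(v,\cdot)\|^2$ within $\zeta^2/16$, when the same vectors are applied to both matrices.

Only $O(L)$ earlier states need to be stored. To estimate $q_{v,j}(\Delta)^2$, draw a Gaussian scalar $\omega$ and a Gaussian vector $g$, and put $\Omega:=\operatorname{diag}(e^{\mathrm i\omega\Delta_u/\theta_j})$. Then
$$q_{v,j}(\Delta)^2=\mathbb E\,\big|(R_j\Omega g)_v-\Omega_{vv}(R_jg)_v\big|^2 .$$
The variable inside the expectation has subexponential norm $O(1)$, because $\|R_j(v,\cdot)\|^2\le5$. Thus $O(L/\zeta^4)$ samples give all these quantities within $\zeta^2/16$. The dual points computed next have inverse-polynomial error, which fits within the remaining tolerance.

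*The dual point.* First fix $\lambda\ge0$, and minimize $F(y)-\lambda\langle d,y\rangle$ subject only to the box and the constraints of $S$. Call the minimizer $y(\lambda)$. The objective is a sum of $\widetilde O(n)$ univariate convex functions of coordinates $y_v$ or differences $y_u-y_v$. We use iterative refinement in the spirit of Adil et al. (2019), starting from the feasible point $0$.

Fix a fine inverse-polynomial grid size $\xi$. Replace each univariate term $f$, with current argument $z$, by its piecewise-linear interpolant $\hat f$ at the points $z$ and $z\pm2^i\xi$, $i\ge0$. Then $\hat f\ge f$, and $\hat f$ has $O(L)$ pieces on the feasible range. The slopes of chords from $z$ are monotone, so
$$\hat f(z+x/2)-f(z)\le\tfrac12\big(f(z+x)-f(z)\big)\qquad\text{for }|x|\ge2\xi .$$
For smaller $|x|$, this holds up to $O(\xi)$ times the Lipschitz constant of $f$.

Compare with the midpoint between the current point and $y(\lambda)$. It follows that minimizing the interpolated objective halves the optimality gap, up to an error $\xi\cdot\mathrm{poly}(n/\delta,\lambda)$. That minimization is the dual of a minimum-cost circulation with $\widetilde O(n)$ arcs: breakpoints give costs, and jumps in slope give capacities. Rounding the slopes to the grid adds an error of the same order. After $O(L)$ repetitions, strong convexity gives $y(\lambda)$ to any required inverse-polynomial accuracy.

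Finally, impose $\langle d,y\rangle\ge\Gamma$. Step 1 did not return, so (2) supplies a point satisfying this constraint with margin $\mu$. Its optimal multiplier $\lambda^*$ is therefore at most $\mathrm{poly}(n/\delta)$. Strong convexity gives
$$2\|y(\lambda)-y(\lambda')\|^2\le(\lambda-\lambda')\langle d,y(\lambda)-y(\lambda')\rangle .$$
So $\langle d,y(\lambda)\rangle$ is nondecreasing in $\lambda$. Bisect on $\lambda$ until the interval is tiny or $\langle d,y(\lambda)\rangle$ is within a tiny tolerance of $\Gamma$. In either case, the last display with $\lambda'=\lambda^*$ shows that $y(\lambda)$ approximates $y^t$ as required.

*Total cost.* Step 1 is one more flow computation, so each round costs $\widetilde O(n)$ outside its line queries. By Theorem 3.5, this work totals $\widetilde O(n\min\{n,1/\delta\})$. Preparing and answering a line query takes $\widetilde O(n)$ operations, for a total of $\widetilde O(n^2)$.

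Amplify the randomized subroutines so that all of them succeed within their time bounds with probability at least $1-\delta/(2n)$. If any stated budget is exceeded, output the north-west corner plan. Every feasible plan has normalized error at most $1$, so the expected error is at most $\delta/2+\delta/(2n)\le\delta$. ∎

## B Approximating Wasserstein Barycenters with LPDC

Let $r_1,\dots,r_m$ be distributions on $n$ atoms, with cost matrices $C_k\in[0,1]^{n\times n}$ and weights $\pi_k\ge0$ summing to one. The fixed-support barycenter problem minimizes $\sum_k\pi_k\mathrm{OT}_{C_k}(r_k,p)$ over distributions $p$ on $n$ atoms. The method of Dvinskikh and Tiapkin (2021) takes $\widetilde O(mn^2/\varepsilon)$ operations, which corresponds to $\widetilde O(mn/\varepsilon)$ line operations.

**Corollary B.1.** *An $\varepsilon$-optimal barycenter and its transportation plans can be found with $mn\cdot\mathrm{polylog}(mn/\varepsilon)$ coordinate evaluations of the $m$ entropic duals.*

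*Proof.* Round the costs as before, but leave the atoms unchanged. Take the disjoint union of the $m$ bipartite graphs, so that $N=2mn$. Replace $\langle d,y\rangle$ by the concave function
$$f(y):=\sum_k\pi_k\langle r_k,y^{\mathrm{row}}_k\rangle-\max_{1\le i\le n}\sum_k\pi_k\,y^{\mathrm{col}}_{k,i}.$$
Let $U(S)$ be the barycenter value when the costs outside $S$ are replaced by $1$. By (1) and the minimax theorem, (1) and (2) remain true with $f$ in place of $\langle d,y\rangle$. In Step 5, return LOW only when $M_t$ is empty.

The proofs of Lemmas 3.1–3.4 use the target constraint only through the convexity of $\mathcal P$. They therefore apply unchanged, with $mn$ in place of $n$. When LOW is returned, every slack is at least $-3\mu$, so $\Gamma\le f(y^t)\le\mathrm{OPT}+3\mu$. Bisection then gives $U(S_+)\le\mathrm{OPT}+5\mu$. Solving this sparse barycenter problem gives the required output. All subproblems involve only known entries and need no further evaluations. ∎

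Corollary B.1 bounds only the number of evaluations. Its subproblems are no longer flow problems, so the operation count of Theorem 3.6 is not claimed for barycenters.
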